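# Colliding Writes Accelerate Coordinate Minimization for MAP Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous message passing, two workers may read the same block and both add the same update. We ask whether such a collision can be useful. For the Pencil block it swaps two beliefs and preserves the objective, so messages can travel without spending any of the optimality gap. We turn this observation into a monotone algorithm with no step size or restarts. On every factor graph, with random block choices and any bounded delay, it converges at rate $O(1/t^2)$, with a constant independent of the number of labels. It solves the MAP relaxation to normalized accuracy $\epsilon$ in $\tilde O(\epsilon^{-3/2})$ sweeps. A chain model shows that our rate for the smoothed problem is tight. On the same model, two colliding workers need asymptotically fewer writes than a single worker following any order.

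## 1 Introduction

Dual-decomposition solvers for maximum a-posteriori (MAP) inference repeatedly minimize an upper bound over a small block of messages. Meshi and Schwing [2017] run these minimizations concurrently, in an algorithm called APCM. Their analysis treats staleness as an error, and gives conditions under which $W$ workers are nearly $W$ times faster than one.

The most wasteful-looking event in APCM is a *collision*: two workers compute the same increment from the same beliefs, and both add it. For the Pencil block, the second write gives back exactly what the first one gained. The messages, however, have moved twice as far. This raises a question: *can colliding workers solve the problem with less total work than any sequential execution?*

We show that they can. An exact minimization pays for each movement with a decrease in the objective. When little decrease is left and the messages still have far to go, every order of exact updates is slow. A collision moves them for free.

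For the Star block a full collision is unsafe. We therefore attenuate the second write, which we call the *echo*, separately for each label. Let $\Lambda$ be one plus the range of the factors divided by the temperature. After $k$ sweeps, the error per region is $O(\Lambda^3/k^2)$, whereas exact updates can leave $\Omega(\Lambda^2/k)$. The upper bound holds for factors of any fixed order and assumes nothing about the iterates.

## 2 Related Work

Exact Star updates converge at rate $O(1/t)$ [Meshi et al., 2012]. Meshi and Schwing [2017] retain this rate under small delays, while the gradient is large and the iterates are bounded. Nesterov's method has been applied to the smoothed dual [Jojic et al., 2010, Savchynskyy et al., 2011] and run asynchronously [Hannah et al., 2018]. Lee et al. [2020] combine it with Pencil and Star updates. They obtain primal solutions in $O(\epsilon^{-2})$ updates, with polynomial dependence on the number of labels. These methods use gradient steps and are not monotone.

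Area-convex extragradient methods reach $\tilde O(1/\epsilon)$ for box-simplex games, with logarithmic dependence on dimension [Sherman, 2017, Jambulapati et al., 2022]. We do not improve that exponent. Our subject is what the closed-form block updates can achieve on their own.

An echo is a form of over-relaxation [Young, 1954], and energy-preserving reflections are familiar in Monte Carlo simulation [Adler, 1981]. The closest work is that of Thibault et al. [2017], who adapt the relaxation parameter of Sinkhorn's algorithm to guarantee descent. They prove local acceleration and list the global speed as open; see also Lehmann et al. [2020]. Chen and Xu [2026] give an accelerated Sinkhorn scheme with rate $O(1/k^2)$, whose constant can depend on global curvature. Mitliagkas et al. [2016] relate stale gradients to momentum in expectation.

Our proof adapts the virial argument of mechanics. Related ideas appear in Hamiltonian descent [Fu and Wibisono, 2025] and in velocity-dependent damping [Attouch et al., 2020]. We also use variable duplication [Pierra, 1984] and a local synchronizer [Awerbuch, 1985].

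## 3 Approach

The regions $\mathcal R$ are the variables $i$ and the factors $p$. Each factor contains between $2$ and $q$ variables. Variable $i$ lies in $P_i$ factors, where $1\le P_i\le\bar P$. The smoothed dual is

$$f(\delta)=\gamma\sum_{r\in\mathcal R}\operatorname{lse}(\hat\theta_r/\gamma),\qquad \hat\theta_i=\theta_i+\sum_{p\ni i}\delta_{pi},\qquad \hat\theta_p=\theta_p-\sum_{i\in p}\delta_{pi},$$

where $\operatorname{lse}z=\log\sum_x e^{z(x)}$. Its minimum is $f^*$. Write $\operatorname{osc}z=\max z-\min z$. We assume $\operatorname{osc}\theta_r\le M<\infty$, and set $\lambda=M/\gamma$ and $\Lambda=1+\lambda$.

**Blocks:** Consider $N$ tables $z_p$, with beliefs proportional to $e^{z_p}$. A *block* $S$ consists of $m_S\le m$ tables and a set of variables common to them. The assignments $x$ to these variables are its *labels*. The block owns vectors $v_{S,p}(x)$, $p\in S$, with $\sum_{p\in S}v_{S,p}=0$. Set

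$$z_p=z_p^0-\sum_{S\ni p}v_{S,p},\qquad F(v)=\sum_p\operatorname{lse}z_p .$$

The minimum $F^*$ is attained, because $\sum_p\operatorname{mean}z_p$ is constant and $\operatorname{lse}-\operatorname{mean}$ is coercive modulo constants.

Let $\nu_p(x)$ be the marginal belief of table $p\in S$, and define

$$G(x)=\prod_{p\in S}\nu_p(x)^{1/m_S},\qquad w_p(x)=\log\frac{\nu_p(x)}{G(x)} .$$

Adding $w_p$ to $v_{S,p}$ minimizes $F$ over the block. This is the Pencil update when $S$ is a variable and one of its factors. It is the Star update when $S$ is a variable and all of them.

**Algorithm 1** Echo update of a block $S$

1. Compute $w_p$ for $p\in S$.
2. For each label, set $h(x)=\min\{1,\max_p|w_p(x)|\}$ and $\xi(x)=1-h(x)$.
3. Add $(1+\xi(x))\,w_p(x)$ to $v_{S,p}(x)$.

In the *random variant*, $\xi(x)$ is a Bernoulli variable with mean $1-h(x)$. This is a collision of two unmodified updates, in which the second worker drops some labels.

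**Schedules:** A system is *two-sided* if its blocks form two sides, and blocks on the same side share no table. A *round* updates every block on one side. The sides alternate, starting from $v^0=0$, and $v^k$ is the state after $k$ rounds. We use two constructions.

*Direct.* For a pairwise model on a bipartite graph, the tables are $\hat\theta_r/\gamma$ and the blocks are the Stars. Here $m=\bar P+1$, and we put $c=1$. Only the messages are stored.

*Private copies.* For any factor graph, make $c=q$ copies of every table $\theta_r/\gamma$, and take $m=\bar P+q$.

- The first side has a Star for each variable $i$. It contains all copies of $i$ and one copy of each factor $p\ni i$. Different variables use different copies.
- The second side has a *merge* block for each factor $p$. It contains all copies of $p$, and its labels are the assignments $x_p$.

In both constructions, let $\delta_{pi}=\gamma v_{i,p}/c$, where $v_{i,p}$ belongs to the Star of $i$. The copies of $r$ average to $\hat\theta_r/\gamma$. By convexity,

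$$U:=\gamma F/c\ \ge\ f(\delta).$$

Equality holds when the copies agree, which can be arranged for every $\delta$. Hence $\min U=f^*$.

## 4 Analysis

We begin with the effect of a single collision. Proofs are in the supplementary material.

**Proposition 1.** *Adding a Pencil increment twice exchanges the two marginal beliefs and leaves $f$ unchanged. Adding a Star increment twice can increase $f$ by an arbitrarily large amount.*

The attenuation in Algorithm 1 restores descent. It also keeps a property of the swap: the block gradient changes sign, up to a second-order error. Consecutive gradients therefore nearly cancel, which gives the following bound.

**Proposition 2.** *Run either variant of Algorithm 1 on a two-sided system. Each update is non-increasing in $F$, in conditional expectation for the random variant. Suppose that some minimizer $v^*$ and some $R\ge1$ satisfy $\operatorname{osc}(v^k_{S,p}-v^*_{S,p})\le R$ for all $k,S,p$, almost surely. Then*

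$$\mathbb E F(v^k)-F^*\le \frac{C\sqrt m\,N R^3}{(k+1)^2},\qquad C=264^3 .$$

For MAP inference the hypothesis holds automatically, since an echo overshoots the block minimizer by at most $1$ in each entry.

**Theorem 1.** *With either construction and either variant, $k$ rounds give*

$$\mathbb E f(\delta^k)-f^*\ \le\ \mathbb E U(v^k)-f^*\ \le\ \frac{C_q\sqrt{\bar P}\;\gamma\,|\mathcal R|\,\Lambda^3}{(k+1)^2},\qquad C_q=O(q^{13/2}).$$

The bound does not involve the number of labels or the smallest belief. Meshi and Schwing identify beliefs near zero as the obstacle in their analysis. Here a label on which the tables disagree strongly receives no echo, while the other labels keep theirs.

Next we remove the rounds. As in APCM, iteration $t$ is an atomic write attempt on one of the $n$ blocks, and the blocks are independent and uniform. The attempt uses a state at most $\tau$ iterations old.

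We add one counter per block, recording its completed updates. Blocks are *neighbors* if they share a table. A first-side block is *ready* when no neighbor has a smaller counter. A second-side block is ready when every neighbor has a larger counter. An attempt succeeds if the block was ready when read and its counter has not changed since. Failed attempts count as iterations.

**Theorem 2.** *For every delay bound $\tau$, the deterministic variant satisfies, with probability at least $1-ne^{-t/(4n)}$,*

$$f(\delta^t)-f^*\le 4C_q\sqrt{\bar P}\;\gamma\,|\mathcal R|\,\Lambda^3\left(\frac{\tau+2n\log(2m)}{t}\right)^2 .$$

The guarantee is for the messages actually in memory, even when different parts of the graph are in different rounds. Delays of order $n$ cost only a constant factor. The readiness test is a local form of coordination that APCM does not have, but no worker ever holds a lock.

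**Corollary 1.** *Let $Y\ge2$ bound the table sizes, let $0<\epsilon\le1$, and set $\gamma=\epsilon M/(2\log Y)$. After $O_q(\bar P^{1/4}\epsilon^{-3/2}\log Y)$ deterministic rounds, one obtains feasible primal and dual solutions of the unsmoothed LP relaxation with gap at most $\epsilon M|\mathcal R|$.*

Finally, the Pencils of a chain or cycle model already form a two-sided system, by alternate coloring. The exact swap then removes a factor of $\Lambda$, up to logarithms.

**Theorem 3.** *Take a chain or cycle model with any label sets, and an integer $T\ge6\Lambda$. Update the Pencils in rounds, with $\xi(x)=0$ if $|w_p(x)|>1$ and $\xi(x)\sim\mathrm{Bernoulli}(1-1/T)$ otherwise. After $O(T\log T)$ rounds, $\mathbb E f-f^*=O(\gamma|\mathcal R|\Lambda^2/T^2)$.*

## 5 A Synthetic Problem

We compare the algorithms analytically on a chain of $L$ variables $x_i\in\{\pm1\}$, with $L$ even and sufficiently large. Fix $b\in[(\log L)/L,\,1]$. Let $\theta_i=\gamma bx_i$ on the right half and $\theta_i=-\gamma bx_i$ on the left half. The pairwise factors are $\gamma Jx_ix_{i+1}$ with $J=10bL$, so $\Lambda=\Theta(bL)$.

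**Theorem 4.** *To reach $f-f^*\le\gamma b^2L/400$ from $\delta=0$:*

1. *Every sequence of exact Pencil and Star updates, however chosen, needs $\Omega(L^3)$ updates.*
2. *Deterministic Star echo updates in the direct construction need $\Omega(\sqrt b\,L^{5/2})$ updates in every order. Alternating rounds attain this bound.*
3. *Some execution of unmodified APCM-Pencil, with two workers and $\tau=1$, uses at most $5L^2$ writes.*

Parts 1 and 3 answer our question for APCM itself. Its best two-worker execution beats its best one-worker execution by a factor $\Omega(L)$ in total work. Part 2 shows that $\Lambda^3/k^2$ is the true worst-case rate of Algorithm 1. For $b=1$ and $\epsilon=1/L$, the three bounds correspond to $\epsilon^{-2}$, $\epsilon^{-3/2}$ and $\epsilon^{-1}$ sweeps.

## 6 Conclusion

A duplicated write, attenuated label by label, accelerates coordinate minimization globally while keeping it monotone and local.

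Our constants are large and unoptimized, and we report no experiments. Plain updates may be preferable on well-conditioned models, since the echo is barely damped near the optimum. For region graphs with more than two levels, we have no a priori bound on $R$. It is also open whether a monotone rule that stores only messages can attain the rate of Theorem 3 on general graphs.

---

# Supplementary Material

## A Analysis for General Blocks

Fix a block and drop the subscript $S$ from its vectors. Adding $(1+\xi)w_p$ produces the unnormalized marginals $\tilde\nu_p=Ge^{-\xi w_p}$. With $Z_p=\sum_x\tilde\nu_p(x)$,

$$\nu'_p=\tilde\nu_p/Z_p,\qquad F'-F=\sum_p\log Z_p. \tag{1}$$

### A.1 Proof of Proposition 1

For $\xi=1$ we have $\tilde\nu_p=G^2/\nu_p$. With two tables this is the other marginal, and both $Z_p$ equal $1$.

With three tables, take $\nu_1=\nu_2=(\frac12,\frac12)$ and $\nu_3=(\epsilon,1-\epsilon)$. As $\epsilon\to0$, $Z_3=\Omega(\epsilon^{-1/3})$, while $Z_1$ and $Z_2$ stay bounded away from zero. ∎

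### A.2 Proof of Proposition 2

Let $\phi(w)=e^w-1-w$. For each label, define

$$s=\sum_p\nu_p,\qquad \kappa=G\sum_p\phi(w_p)=s-m_SG,$$

where we used $\sum_pw_p=0$. Put $K=\sum_x\kappa$ and $D=\sum_xh\kappa$. Note that $\sum_xs=m_S$.

**Scalar inequalities.** We need four facts:

$$(1-h)\phi(-w_p)\le(1-h/3)\phi(w_p), \tag{2}$$

$$w(e^w-1)\le(2+|w|)\phi(w), \tag{3}$$

$$\kappa\le sh^2\le4m\kappa, \tag{4}$$

$$G\sum_p|w_p|\le\sqrt{8s\kappa}. \tag{5}$$

Inequality (2) is immediate if $h=1$ or $w_p\ge0$. Otherwise let $a=-w_p\le h<1$. Taylor series give

$$\phi(a)-\phi(-a)\le\frac{a^3}{3(1-a/20)},\qquad \phi(-a)\ge\frac{a^2}2\Big(1-\frac a3\Big).$$

Hence $\phi(a)/\phi(-a)\le1+\frac{2h/3}{1-h}$, which is (2).

For $w\ge0$, (3) is equivalent to $\phi(w)\ge w^2/2$. For $w=-a<0$, it follows from $(2+a)e^{-a}\ge2-a$.

The first inequality in (4) is clear if $h=1$. Otherwise it follows from $\phi(w)\le w^2$ on $[-1,1]$. For the second, some $|w_p|\ge h$, so $\kappa\ge Gh^2/3$. Thus $sh^2=(m_SG+\kappa)h^2\le(3m+1)\kappa$.

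For (5), use $\sum_p|w_p|=2\sum_pw_p^+$, the bound $(w^+)^2\le2\phi(w)$, and Cauchy–Schwarz.

**Descent.** By (1) and $\log Z\le Z-1$,

$$F'-F\le\sum_xG\sum_p\big(\phi(-\xi w_p)-\phi(w_p)\big). \tag{6}$$

Convexity gives $\phi(-\xi w)\le\xi\phi(-w)$. Together with (2), this yields

$$\mathbb E[F'-F]\le-D/3. \tag{7}$$

Setting $\xi=0$ in (6) shows that an exact update gains at least $K$.

**Cancellation within a block.** Fix a comparator $v^\circ$ satisfying the same oscillation hypothesis as $v^*$. Let $u=v-v^\circ$ and

$$V=-\sum_p\langle\nu_p,u_p\rangle .$$

This is the block's contribution to $\langle\nabla F(v),v-v^\circ\rangle$. Primes denote values after the update.

Since $\sum_pu_p=0$, we may subtract a common vector from all the $\nu_p$. We may also subtract from each $u_p$ its value at a fixed label, after which $\|u_p\|_\infty\le R$. By (5),

$$|V|\le R\sum_p\|\nu_p-G\|_1\le R\sum_x\big(\kappa+\sqrt{8s\kappa}\big)\le4R\sqrt{m_SK}. \tag{8}$$

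Since $u'_p=u_p+(1+\xi)w_p$,

$$V+V'=-\sum_p\langle\nu_p+\nu'_p-2G,\,u'_p\rangle+\sum_p\langle\nu_p-G,\,(1+\xi)w_p\rangle. \tag{9}$$

For the first sum, put

$$e_p=\nu_p+\tilde\nu_p-2G=G\big(\phi(w_p)+\phi(-\xi w_p)+(1-\xi)w_p\big).$$

By (2) and (5), $\mathbb E\sum_p\|e_p\|_1\le2K+\sum_xh\sqrt{8s\kappa}$. Moreover,

$$\|\nu'_p-\tilde\nu_p\|_1=|1-Z_p|,\qquad Z_p-1=\sum_xe_p-2K/m_S .$$

The first term of (9) therefore has expectation at most $6RK+2R\sum_xh\sqrt{8s\kappa}$.

For the second sum, consider $(1+\xi)(w_p-w_r)=(u'_p-u_p)-(u'_r-u_r)$, which has oscillation at most $4R$. It is somewhere nonnegative and somewhere nonpositive, because $w_p-w_r=\log(\nu_p/\nu_r)$. Its absolute value is thus at most $4R$, and averaging over $r$ gives $(1+\xi)|w_p|\le4R$. By (3), the second sum is at most $(4+4R)K\le8RK$.

From (4),

$$\kappa\le s^{1/3}(h\kappa)^{2/3},\qquad h\sqrt{s\kappa}\le(4m)^{1/6}s^{1/3}(h\kappa)^{2/3}.$$

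Combining these bounds and applying Hölder's inequality,

$$\mathbb E[V+V']\le\alpha\,m_S^{1/3}D^{2/3},\qquad \alpha=22Rm^{1/6}. \tag{10}$$

**Summing over rounds.** Let $E_k=(\mathbb EF(v^k)-F^*)/N$. Let $a_k$ and $a'_k$ be the expected sums of $V/N$ and $V'/N$ over the side that takes $v^k$ to $v^{k+1}$. Its blocks are disjoint, so $\sum_Sm_S\le N$ and $\sum_SK_S\le F(v^k)-F^*$. From (7), (8) and (10), using Hölder and Jensen,

$$|a_k|\le4R\sqrt{E_k},\qquad a_k+a'_k\le\alpha\big(3(E_k-E_{k+1})\big)^{2/3}.$$

At $v^{k+1}$, one side has just moved and the other is about to move. Hence

$$\tfrac1N\,\mathbb E\langle\nabla F(v^{k+1}),v^{k+1}-v^\circ\rangle=a'_k+a_{k+1}=(a_k+a'_k)+(a_{k+1}-a_k). \tag{11}$$

The last term telescopes. For $i<j$ and $T=j-i$, concavity gives

$$\frac1{NT}\sum_{k=i+1}^j\mathbb E\langle\nabla F(v^k),v^k-v^\circ\rangle\le\alpha\Big(\frac{3E_i}T\Big)^{2/3}+\frac{8R\sqrt{E_i}}T. \tag{12}$$

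For $v^\circ=v^*$, the left side is at least $E_j$, by convexity and descent.

We prove $E_j\le Q/(j+1)^2$ by induction, with $Q=(12\alpha)^3$. Convexity and $|V|\le m_SR$ give $E_0\le2R\le Q$. For $j\ge1$, take $i=\lfloor j/2\rfloor$. Then $T\ge(j+1)/3$ and $E_i\le4Q/(j+1)^2$. The right side of (12) is at most

$$\frac{11\alpha Q^{2/3}+48R\sqrt Q}{(j+1)^2}\le\frac Q{(j+1)^2}, \tag{13}$$

because $11\alpha Q^{2/3}=\frac{11}{12}Q$ and $Q\ge(576R)^2$. ∎

### A.3 Proof of Theorem 1

It suffices to bound $R$. Identities in this subsection hold up to additive constants. We always have $|\xi w_p|\le1$, since $\xi=0$ when $h=1$. At a minimizer, all the $w_p$ vanish.

**Direct construction.** In a Star, $\log\nu_p=\psi_p-v_p$, where $\psi_p$ does not depend on the block's own vectors. We have $\operatorname{osc}\psi_p\le\lambda$, because changing $x_i$ changes every exponent in the marginalization by at most $\lambda$. The new vector is

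$$v'_p=\psi_p-\operatorname{mean}_r\psi_r+\xi w_p .$$

Iterates therefore have oscillation at most $2\Lambda$, and minimizers at most $2\lambda$. Take $R=4\Lambda$.

**Private copies.** Initially, and after every merge, each copy of $p$ differs from $\hat\theta_p/\gamma$ by a function of oscillation at most $2$.

Fix $i$, and write $y_p=\delta_{pi}/\gamma$. The copies of $i$ remain equal to $\ell=\theta_i/\gamma+\sum_py_p$. Before a Star update, each factor copy has $\log\nu_p=\psi_p-y_p$ with $\operatorname{osc}\psi_p\le\lambda+2$. Writing $g=\log G$, the update reads

$$g=\frac{(q-1)\ell+\theta_i/\gamma+\sum_p\psi_p}{q+P_i},\qquad \ell'=g-\xi w_i,\qquad y'_p=\frac{(q-1)y_p+\psi_p-g+\xi w_p}q .$$

Induction gives

$$\operatorname{osc}\ell\le\lambda+2q+2,\qquad \operatorname{osc}g\le\lambda+2q,\qquad \operatorname{osc}y_p\le B:=2\lambda+2q+4 .$$

The Star's vectors are $qy_p$ and $\theta_i/\gamma-\ell$, so they have oscillation at most $qB$.

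When a merge vector is written, it equals $\sum_{j\in p}\delta_{pj}/\gamma+\xi w$, minus the Star vector of that copy, if there is one. Its oscillation is at most $2qB+2\le7q(\Lambda+q)$.

At a minimizer the copies agree, $(P_i+1)\ell=\theta_i/\gamma+\sum_p\psi_p$, and $y_p=\psi_p-\ell$. The same bounds follow. Take $R=14q(\Lambda+q)$.

In both cases, apply Proposition 2 with $N=c|\mathcal R|$ and multiply by $\gamma/c$. ∎

### A.4 Proof of Theorem 2

Neighbors are never ready simultaneously, and a ready block stays ready until it is updated. Hence no table of a block changes between a read and the corresponding successful write. Neighbors also alternate, with the first side going first.

Assign round $2j-1$ to the $j$th update of a first-side block, and round $2j$ to that of a second-side block. Sorting the successful writes by round only exchanges updates of disjoint blocks, which commute. Every update is monotone. So once the first $k$ rounds are complete, the current value of $U$ is at most $U(v^k)$.

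Suppose that the neighbors of $S$ have completed round $k-1$ by time $t_0$. Then $S$ completes round $k$ no later than its first attempt at or after time $t_0+\tau$.

Unrolling this bounds the completion time of $k$ rounds by a maximum over at most $nm^k$ walks through neighboring blocks. Each walk contributes $k\tau$ plus $k$ independent geometric variables $X$ of mean $n$. Since $\mathbb Ee^{X/(2n)}\le2$, the first $k$ rounds are incomplete at time $t$ with probability at most

$$n(2m)^ke^{-(t-k\tau)/(2n)}.$$

Take $k=\lfloor t/(2\tau+4n\log(2m))\rfloor$ and apply Theorem 1. ∎

### A.5 Proof of Corollary 1

Run $j$ rounds, and let $\Delta$ be the bound of Theorem 1. Average the beliefs over $\lfloor j/2\rfloor<k\le j$. Let $\bar\nu_{S,p}$ be the resulting marginals and $\bar\nu_S$ their mean within $S$. Let $\bar\mu_r$ be the mean of the averaged beliefs over the copies of $r$. Define

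$$\Gamma=\sum_S\sum_{p\in S}\|\bar\nu_{S,p}-\bar\nu_S\|_1,\qquad \sigma_{S,p}=\operatorname{sign}(\bar\nu_{S,p}-\bar\nu_S).$$

Choose the comparator $v^\circ_{S,p}=\frac{c\lambda}2(\sigma_{S,p}-\operatorname{mean}_r\sigma_{S,r})$. Its oscillation is at most $2c\lambda$ and the run is deterministic. Thus (12) and (13) apply with the $R$ of A.3.

The quantity $F(v)-\langle\nabla F(v),v-v^\circ\rangle$ equals the total entropy of the current beliefs plus their inner product with the tables at $v^\circ$. Averaging and multiplying by $\gamma/c$ gives

$$f^*-\Delta\le\sum_r\langle\bar\mu_r,\theta_r\rangle-\tfrac M2\Gamma+\gamma|\mathcal R|\log Y .$$

Give each variable the marginal $\bar\nu_S$ of its Star. In each factor, apply a maximal coupling to every coordinate so that it has this marginal. The result is feasible. By the triangle inequality it lies within total $\ell_1$ distance $\Gamma$ of $\bar\mu$, so its value is lower by at most $M\Gamma/2$.

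The unsmoothed dual value at $\delta^j$ is at most $f^*+\Delta$. The gap is therefore at most $2\Delta+\gamma|\mathcal R|\log Y$, and the stated parameters suffice. ∎

## B Analysis for Pencil Block

### B.1 Proof of Theorem 3

Let $y=\delta_{pi}/\gamma$, and let $\hat y$ be the other scaled message into $i$ (zero at an endpoint). Up to a constant, the update is

$$y'=\tfrac12(\psi_p-\theta_i/\gamma-\hat y)+\xi w_p,\qquad \operatorname{osc}\psi_p\le\lambda .$$

Iterates have oscillation at most $2\lambda+4$, and minimizers at most $2\lambda$. Take $R=6\Lambda\le T$.

Split $K=K_>+K_\le$ according to whether $|w|>1$. For two tables, labels with $\xi=1$ contribute zero to (6). The expected gain is thus at least $D:=K_>+K_\le/T$.

In the first sum of (9), replace $2G$ by $\nu_1+\nu_2$. Labels with $\xi=1$ are swapped exactly, so

$$\|\tilde\nu_1-\nu_2\|_1+\|\tilde\nu_2-\nu_1\|_1=\sum_x(1-\xi)|\nu_1-\nu_2| .$$

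Normalization at most doubles this. We have $|\nu_1-\nu_2|=\kappa\coth(|w|/2)\le3\kappa$ when $|w|>1$, and $\|\nu_1-\nu_2\|_1\le2\sqrt K$. The first term of (9) has expectation at most $6RK_>+4R\sqrt K/T$. By (3), the second is at most $8RK_>+6K_\le$. Hence

$$\mathbb E[V+V']\le14TD+4R\sqrt K/T .$$

Sum (11) over $T$ rounds with $v^\circ=v^*$, and use (8):

$$E_{i+T}\le14(E_i-E_{i+T})+12R\sqrt{E_i}/T .$$

The last term is at most $E_i/2+72R^2/T^2$. It follows that

$$E_{jT}\le2R(29/30)^j+144R^2/T^2 .$$

Take $j=\lceil60\log T\rceil$. ∎

## C Analysis of the Chain

### C.1 Proof of Theorem 4

**Fields.** Write $\delta_{ei}(x)=\gamma y_{ei}x+\text{const}$. Define $H_i=\pm b+\sum_ey_{ei}$, and $H_e=-y_{ei}-y_{ej}$ for $e=\{i,j\}$. The regions form a path, with positions $\pi_r=-(L-1),\dots,L-1$. The fields sum to zero, and initially $\|H\|=b\sqrt L$ in the Euclidean norm.

Up to sign, each $y_{ei}$ is a partial sum of $H-H^0$. So $|y_{ei}|\le5bL$ whenever $\|H\|\le2b\sqrt L$. In this range, put $\eta=e^{-10bL}\le L^{-10}$. The half log-odds of an edge marginal is

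$$-y_{ei}+\tfrac12\log\frac{\cosh(J-y_{ej})}{\cosh(J+y_{ej})}=H_e+O(\eta).$$

Up to a constant independent of $\delta$, the objective $f/\gamma$ equals

$$\sum_i\log\cosh H_i+\sum_e\log\big(\cosh H_e+e^{-2J}\cosh(y_{ei}-y_{ej})\big).$$

This expression is nonnegative, and $H=0$ is attainable. Thus, in the same range,

$$(f-f^*)/\gamma=\sum_r\log\cosh H_r+O(L^{-9}). \tag{14}$$

**One update.** A block involves at most three consecutive regions. Let $d$ be the centered vector of their marginal half log-odds. An update adds $d'-d$ to their fields, where $d'=0$ for an exact update and $d'=-d$ for a doubled Pencil.

For an echo, put $d_\pm=\pm w(\pm1)/2$. Then $d=d_++d_-$ and $d'=-\xi(1)d_+-\xi(-1)d_-$. The vector $d_--d_+$ is the centered $\log\cosh$ of the half log-odds. Since $\log\cosh$ is 1-Lipschitz, its norm is at most $\|d\|$, so $\langle d_+,d_-\rangle\ge0$. One of $d_\pm$ has norm at least $\|d\|/2$, and therefore

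$$\|d\|^2-\|d'\|^2\ge h(1)\|d_+\|^2+h(-1)\|d_-\|^2\ge\tfrac17\min\{1,\|d\|\}\,\|d\|^2. \tag{15}$$

In all three cases, $\|H\|^2$ decreases by $\|d\|^2-\|d'\|^2$, up to $O(\eta\sqrt L)$. By induction, $\|H\|\le2b\sqrt L$ throughout the first $L^3$ updates, and over those updates

$$\sum\big(\|d\|^2-\|d'\|^2\big)\le2b^2L. \tag{16}$$

**Required movement.** The moment $\Phi=\sum_r\pi_rH_r$ starts at $bL^2/2$. One update changes it by at most $\sqrt2\,\|d'-d\|\le3\|d\|$.

By convexity, $|u|\le b/16+(48/b)\log\cosh u$ for every real $u$. At the target accuracy, (14) then gives $\Phi\le L\sum_r|H_r|\le bL^2/4$. Reaching the target in $t\le L^3$ updates therefore requires

$$\sum\|d\|\ge bL^2/12 .$$

*Part 1.* By (16), $\sum\|d\|\le\sqrt{2tb^2L}$. Hence $t\ge L^3/288$.

*Part 2.* Separate the updates with $\|d\|\ge1$ from the rest. By (15), (16) and Hölder's inequality,

$$\sum\|d\|\le14b^2L+t^{2/3}(14b^2L)^{1/3}.$$

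Hence $t=\Omega(\sqrt b\,L^{5/2})$. Conversely, Theorem 1 reaches the target in $O(\Lambda^{3/2}/b)=O(\sqrt b\,L^{3/2})$ rounds of $L/2$ updates.

*Part 3.* Two workers that read the same state and write the same Pencil exchange two adjacent fields, up to $O(\eta)$. At most $2L^2$ exchanges arrange the fields $+b$ and $-b$ in adjacent pairs. Then $L/2$ exact updates average these pairs. Every field is now $O(L^2\eta)$, and (14) gives the target accuracy. The total number of writes is at most $4L^2+L/2\le5L^2$. ∎
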